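\documentclass{amsart}

\usepackage{times}
\usepackage{amsfonts, amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}

\begin{document}

\title[Optimal gain under output feedback]{The optimal output feedback gain of a finite metric automaton cannot be approximated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controller has \emph{gain} at most $\kappa$ if the accumulated deviation from the desired behaviour is bounded by $\kappa$ times the accumulated disturbance, plus a constant bias. For finite metric automata with rational distances, the optimal gain under state feedback is computable, and rational when finite. We determine what happens when the controller sees only an output of the state. The finite optimal gains are then exactly the non-negative upper semicomputable real numbers. Moreover, for an absolute constant $c>0$, no algorithm distinguishes $n$-state automata of optimal gain $0$ from those whose optimal gain is finite and at least $2^{cn}$. This holds for automata with constant output and distances in $\{0,1,2\}$, and for that class the gap is the largest possible up to the value of $c$. If the bias must be zero, no constant factor approximation runs in primitive recursive time, and none exists at all once a nominal reachability or B\"uchi objective is added.
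\end{abstract}

\maketitle

\section{Introduction}

Robust control provides both a measure of the sensitivity of a closed loop, its gain, and a way to optimize that measure. For a linear plant one can come arbitrarily close to the optimal $H_\infty$ gain even if the controller measures only part of the state \cite{DGKF}. This matters because a controller is rarely told when a disturbance has occurred or where it has moved the system.

Several lines of work aim at a similar theory for discrete systems \cite{Tarraf08,Bloem09,MRT,Tabuada14}. Majumdar, Render and Tabuada \cite{MRT} equip an automaton with a metric and allow disturbances to displace the state by a bounded distance. To relate their model to input-output notions of robustness, they introduce the sum $e$ of these displacements and the sum $s$ of the distances from the state to a set of desired states. A bound
\[
s\le \kappa e+\beta
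\]
expresses graceful degradation with gain $\kappa$ and bias $\beta$. This cumulative gain is our subject. If the controller sees the state, minimizing $\kappa$ amounts to solving a ratio game on a finite graph \cite{Bloem09}. We ask whether the optimal gain $\kappa^*$ can at least be approximated when the controller sees only an output.

We show that it cannot, and we determine the extent of the failure. There are three main results.

First, we identify the possible optimal gains. A real number $\alpha\ge0$ is the optimal gain of a finite automaton with rational distances if and only if the rationals above $\alpha$ can be enumerated by a program (Theorem~\ref{reals}). There is thus a finite automaton with optimal gain $\pi$, and another whose optimal gain is not a computable number.

Second, no algorithm distinguishes $\kappa^*=0$ from $2^{cn}\le\kappa^*<\infty$, where $n$ is the number of states and $c>0$ is an absolute constant (Theorem~\ref{gap}). The automata used have constant output and distances in $\{0,1,2\}$. For such automata finiteness of $\kappa^*$ is decidable, and a finite $\kappa^*$ is at most $8\cdot4^{n}$. So, up to the constant in the exponent, even the two ends of the range of finite gains cannot be told apart.

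Third, fixing the bias does not make the problem tractable. With $\beta=0$ each rational gain can be tested, but no constant factor approximation runs in primitive recursive time. If the undisturbed behaviour must also satisfy a reachability or B\"uchi condition, constant factor approximation is again impossible (Theorem~\ref{zerobias}).

The difficulty in proving such statements is that a gain bound lets the environment compare two quantities only up to a large factor, so a controller asked to exhibit a computation can cheat at every step. We make the controller write numbers in unary and their products as nested lists. After taking logarithms, comparisons between products become homogeneous linear inequalities, and the large factor becomes an additive constant. Strict homogeneous inequalities are insensitive to additive constants, because their solutions can be scaled. They are also expressive enough to simulate counter machines.

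\smallskip
\noindent
\textbf{Related work.}
Gain conditions for systems over finite alphabets were introduced by Tarraf, Megretski and Dahleh \cite{Tarraf08}. Tarraf \cite{Tarraf12} designs output feedback controllers through a sequence of finite state approximations, each giving a sufficient condition. Our results imply that no such scheme can come with computable bounds on its suboptimality that tend to zero for every finite plant.

The closest negative results concern exact thresholds. Krob \cite{Krob} proved that comparison of tropical automata is undecidable. Degorre et al.\ \cite{DDG} proved that energy games with imperfect information are undecidable when the initial credit is unknown, and decidable when it is fixed; see also \cite{HPPR}. P\'erez \cite{Perez} showed that the latter problem is Ackermann-complete. From these game reductions we take the device of a blind controller that repeats a computation while the environment secretly chooses a check. Their checks detect a discrepancy of one unit in an arbitrarily long computation, and so do not yield a gap between gains. Several relaxations of Krob's problem are in fact decidable \cite{CD,DGM,DPT}. Section~\ref{optsec} explains why the gain behaves differently.

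Inapproximability is known for probabilistic models \cite{MHC}, whereas our model involves no probabilities. Upper semicomputable numbers also characterize the entropies of multidimensional shifts of finite type \cite{HM}. Undecidability with open constraints on real variables goes back to Henzinger and Raskin \cite{HR}, and coarse comparisons of nested lists are used in the undecidability proof for MSO+U \cite{BPT}.

\section{Preliminaries}\label{prelim}

Following \cite{MRT}, a \emph{metric automaton} is a tuple $((Q,d),q_0,\Sigma,X,\delta,\gamma)$, where
\begin{itemize}
\item $(Q,d)$ is a metric space of states and $q_0\in Q$ is the initial state;
\item $\Sigma$ is a set of inputs, and $X$ is a set of disturbances containing the symbol $\epsilon$ for the absence of a disturbance;
\item $\delta:Q\times\Sigma\times X\to Q$ is the transition function, written $q^{ax}=\delta(q,a,x)$;
\item $\gamma\ge 0$ is a constant with $d(q^{ax},q^{a\epsilon})\le\gamma$ for all $q,a,x$.
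\end{itemize}
A \emph{plant} $A$ is a metric automaton together with a non-empty set $F\subseteq Q$ of desired states and an output map $h:Q\to Y$. Throughout, all these sets are finite and all distances are rational.

A \emph{strategy} is a map $S:Y^+\to\Sigma$. Its \emph{outcomes} are the sequences $q_0q_1\ldots$ with $q_{t+1}=q_t^{a_tx_t}$, where $a_t=S(h(q_0)\ldots h(q_t))$ and $x_t\in X$ is arbitrary. The \emph{nominal} outcome has $x_t=\epsilon$ for all $t$. A strategy is \emph{finite state} if a finite transducer computes it. For a finite outcome $\tau=q_0\ldots q_T$ put
\[
s(\tau)=\sum_{t=1}^{T}d(q_t,F),\qquad e(\tau)=\sum_{t=0}^{T-1}d(q_{t+1},q_t^{a_t\epsilon}).
\]

\begin{definition}
Let $\kappa,\beta\ge0$. A strategy is \emph{$(\kappa,\beta)$-robust} if $s(\tau)\le\kappa e(\tau)+\beta$ for all its finite outcomes $\tau$. Its \emph{gain} is the infimum of the $\kappa$ for which it is $(\kappa,\beta)$-robust for some $\beta$. The \emph{optimal gain} $\kappa^*(A)$ is the infimum of the gains of all strategies. We take $\inf\emptyset=\infty$.
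\end{definition}

No bound on memory and no computability requirement is placed on strategies.

A plant is \emph{blind} if $h$ is constant. A strategy is then just an infinite input word. A plant is \emph{simple} if it is blind, all distances lie in $\{0,1,2\}$, $\gamma=1$, and every state within distance $1$ of $q^{a\epsilon}$ equals $q^{ax}$ for some $x$. The last condition says that nothing is known about the disturbances except their bound.

A real number $\alpha$ is \emph{upper semicomputable} if the set of rationals greater than $\alpha$ is recursively enumerable. An algorithm \emph{distinguishes} two disjoint classes of inputs if it halts on every member of either class and names the class correctly.

\section{Finite gain}\label{finitesec}

We first record what can be computed. The arguments of this section are standard. They provide the upper bounds that the later constructions match.

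\begin{proposition}\label{fixed}
Given a plant and rationals $\kappa,\beta\ge0$, it is decidable whether a $(\kappa,\beta)$-robust strategy exists. Consequently $\kappa^*(A)$, if finite, is upper semicomputable.
\end{proposition}
\begin{proof}
Give the transition from $q$ to $q^{ax}$ the weight $\kappa d(q^{ax},q^{a\epsilon})-d(q^{ax},F)$. A strategy is $(\kappa,\beta)$-robust exactly when $\beta$ plus the accumulated weight is never negative. After clearing denominators, this is the fixed initial credit problem for a finite energy game with imperfect information, which is decidable \cite{DDG,Perez}. A rational $r$ exceeds $\kappa^*(A)$ if and only if some rational pair $(\kappa,\beta)$ with $\kappa<r$ passes this test.
\end{proof}

Call step $t$ a \emph{fault} if $q_{t+1}\ne q_t^{a_t\epsilon}$, and an \emph{error} if $q_{t+1}\notin F$. The \emph{recovery cost} of a strategy is the supremum of the number of errors in a fault-free segment of an outcome. If it equals $r<\infty$, an outcome with $k$ faults has at most $(k+1)r+k$ errors. The gain is then at most $(r+1)\Delta$, where $\Delta$ is the ratio of the largest distance to the least positive distance.

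The next proof replaces a quantitative bound by a finiteness condition, as in \cite{RATSY,Boj}.

\begin{proposition}\label{finite}
It is decidable whether a plant with $n\ge2$ states has $\kappa^*<\infty$. If so, some finite state strategy has recovery cost $n^{O(n)}$. If the plant is also blind, recovery cost $2\cdot4^n$ can be achieved, and hence $\kappa^*\le4^{n+1}\Delta$.
\end{proposition}
\begin{proof}
Let $L\subseteq(Y\times\Sigma)^\omega$ consist of the sequences consistent with some trace that has finitely many faults and infinitely many errors. A B\"uchi automaton with $2n$ states accepts $L$ by guessing the trace and a moment after its last fault. So $L$ is accepted by a deterministic parity automaton $D$ with $n^{O(n)}$ states \cite{Piterman}. Consider the game on $D$ in which the environment chooses outputs, the controller chooses inputs, and the controller must avoid $L$. Every strategy of finite gain wins it.

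Conversely, if the controller wins, it has a memoryless winning strategy \cite{EJ}, which is a strategy for the plant with memory $D$. A pair consisting of a state outside $F$ and a memory state cannot occur twice in a fault-free segment: otherwise the loop could be repeated forever, giving a sequence in $L$. The recovery cost is therefore at most $n|D|$. Solving the parity game decides whether $\kappa^*<\infty$.

Now let the plant be blind, and fix an input word of finite gain. Let $B_t$ be the set of states possible at time $t$. Let $P_t\subseteq B_t\cap F$ consist of those from which the fault-free continuation stays in $F$ forever. Every fault-free continuation has finitely many errors, so the fault-free image of $B_t$ lies in $P_{t'}$ for all large $t'$. Choose a value $(B,P)$ that $(B_t,P_t)$ takes infinitely often. The input between two sufficiently distant occurrences is a non-empty word $v$ such that, on reading $v$,
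\begin{itemize}
\item all traces from $B$ end in $B$;
\item all fault-free traces from $B$ end in $P$;
\item all fault-free traces from $P$ stay in $F$.
\end{itemize}
Associate with each non-empty prefix of $v$ the three sets of states reached by these three families of traces. The sets are nested, so there are at most $4^n$ such triples. Deleting the factor between two equal triples preserves the three properties, so we may assume $|v|\le4^n$. Similarly, some word $u$ of length at most $2^n$ leads all traces from $q_0$ into $B$.

Under $uv^\omega$, a fault-free segment reaches the start of a copy of $v$ within $4^n$ steps, and is then in $B$. After that copy it is in $P$, and it makes no further errors.
\end{proof}

\section{Enforcing computations with a gain bound}\label{mainsec}

We proceed in three steps. We first describe a convenient way to build simple plants. We then show that a gain bound can enforce strict linear inequalities, and finally that such inequalities can simulate counter machines.

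\subsection{Monitors}

A \emph{monitor} $M$ is a finite non-deterministic automaton with an initial state $p_0$, in which every transition is either \emph{free} or \emph{paid} and may in addition be \emph{marked}. For each state and letter there is at most one free transition, and there may be no transition at all. Transitions are unmarked unless we say otherwise.

For a finite run from $p_0$, let $s$ be the number of marked transitions and $e$ the number of paid ones. An infinite word is $(\kappa,\beta)$-robust for $M$ if $s\le\kappa e+\beta$ for every run on each of its prefixes. Let $k_p$ be the largest number of paid transitions leaving the state $p$ on one letter. The \emph{size} of $M$ is $|M|=\sum_p(1+k_p)$.

\begin{lemma}\label{plant}
From a monitor $M$ one can construct in polynomial time a simple plant $A_M$ with at most $4|M|+5$ states and the following property. An input word is $(\kappa,\beta)$-robust for $A_M$ if and only if, with its first letter removed, it is $(\kappa,\beta)$-robust for $M$.
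\end{lemma}
\begin{proof}
Add to $M$ a sink $z$ with free loops, and put $X_p=\{\epsilon,\bot,1,\ldots,k_p\}$. The states of $A_M$ are a new state $q_0$ and the triples $(p,b,x)$ with $b\in\{0,1\}$ and $x\in X_p$. Distinct triples with the same $(p,b)$ are at distance $1$, and all other distinct states are at distance $2$. The set $F$ consists of $q_0$ and the triples with $b=0$ or $x=\bot$. Every other state is at distance $1$ from $F$.

The nominal successor of $q_0$ is $(p_0,0,\epsilon)$. At $(p,b,x)$ with input $a$, the symbol $x$ selects an $a$-transition from $p$: the free one if $x=\epsilon$, the $x$th paid one if $x$ is a number, and none if $x=\bot$. If the selected transition exists and leads to $p'$, the nominal successor is $(p',b',\epsilon)$, where $b'=1$ exactly when the transition is marked. Otherwise it is $(z,0,\epsilon)$. A disturbance $x'\in\bigcup_pX_p$ replaces the last component of the nominal successor by $x'$ if the result is a state, and has no effect otherwise. This plant is simple.

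Every run of $M$ gives an outcome with the same $s$ and $e$, in which each paid transition is selected by a disturbance in the preceding step. Conversely, the transitions executed by an outcome before it reaches $z$ form a run of $M$. This run has at least the $s$ and at most the $e$ of the outcome.
\end{proof}

A \emph{protocol} over an alphabet $\Gamma$ consists of finitely many \emph{filters}, which are complete deterministic finite automata, and finitely many \emph{tests}, which are monitors with accepting states. Its size is the total number of filter states plus the sizes of the tests. A word $w\in\Gamma^*$ is \emph{legal} if every filter accepts it. An \emph{execution} on $w$ is a run of a test that reads all of $w$ and ends in an accepting state. Define
\[
\rho(w)=\max_{\text{executions on }w}\frac{s}{e+1},\qquad \rho^*=\inf_{w\text{ legal}}\rho(w),
\]
with $\rho(w)=0$ if there is no execution.

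A \emph{trap} is a pair of states that lead to each other on every letter by free transitions, those in one direction being marked. A run that enters a trap collects unboundedly many marks without paying.

\begin{lemma}\label{rounds}
From a protocol of size $k\ge1$ one can construct a monitor $M$ of size $O(k)$ with $\kappa^*(A_M)=\rho^*$.
\end{lemma}
\begin{proof}
Add a letter $\#$. The monitor consists of the tests, the filters with free transitions, a trap, and two further states called the \emph{hub} and the \emph{watchdog}.

The hub is initial and has free loops on all letters. On every letter it has a paid transition to the watchdog. On $\#$ it also has paid transitions to the initial states of all filters and tests. The watchdog has free marked loops on $\Gamma$ and no transition on $\#$. On $\#$, rejecting filter states move freely to the trap, accepting test states move freely to the hub, and the remaining filter and test states have no transition.

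Let $w$ be legal. A run on a prefix of $(\#w)^\omega$ avoids the trap. It consists of loops at the hub, executions each preceded by one paid transition, and at most one unfinished excursion, which has at most $|w|$ marks. Hence $(\#w)^\omega$ is $(\rho(w),|w|)$-robust, and $\kappa^*(A_M)\le\rho^*$.

Conversely, consider a $(\kappa,\beta)$-robust word. It contains $\#$ infinitely often, because of the watchdog. Call the words between consecutive occurrences of $\#$ its \emph{rounds}. Every round is legal, since otherwise some run enters the trap. Suppose $\kappa<\rho^*$. Each round $w$ then has an execution with
\[
s-\kappa(e+1)=(\rho(w)-\kappa)(e+1)\ge\rho^*-\kappa>0 .
\]
A run that performs such an execution in every second round eventually exceeds any bias. So $\kappa\ge\rho^*$.
\end{proof}

Each violation in the second half of the proof occurs along a single infinite run. The lemma therefore remains true if the bias may depend on the trajectory, as it does in \cite{Tarraf12}. Note also that every state of this plant visits $F$ under the undisturbed input $\#\#$, so the coreachability assumption of \cite{MRT} holds.

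\begin{example}
Let the legal words be $a^i(bc)^j$ with $i,j\ge1$. One test marks every $a$ and pays for every $b$ but the first. Another pays for every $a$ but the first and marks every $b$ and $c$. Then $\rho=\max(i/j,2j/i)$, and the resulting plant has optimal gain $\sqrt2$.
\end{example}

\subsection{Strict linear inequalities}

A \emph{register graph} $G$ is a finite directed graph with distinct source and target vertices and a finite set $R$ of registers. Each edge carries finitely many \emph{guards}
\begin{equation}\label{guard}
\sum_{r\in\mu}r\ <\ \sum_{r\in\nu}r .
\end{equation}
Here $\mu$ and $\nu$ are multisets of registers and primed registers, $\nu$ is non-empty, and $|\mu|+|\nu|\le7$. A path $t_1\ldots t_T$ of edges from the source to the target is \emph{complete}. It is \emph{feasible} if there are $z_0,\ldots,z_T\in[0,\infty)^R$ such that, for each $i$, the guards of $t_i$ hold with unprimed registers evaluated in $z_{i-1}$ and primed registers in $z_i$.

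\begin{proposition}\label{key}
There are an absolute constant $c_0$ and a computable function $f_0$ with the following property. Given a register graph $G$ and an integer $m\ge1$, one can construct a protocol of size at most $c_0m+f_0(G)$ whose alphabet includes the edges of $G$. The edges occurring in a legal word $w$ form, in order, a complete path $\pi(w)$, and every complete path arises in this way. Moreover:
\begin{itemize}
\item[(i)] if $w$ is legal and $\rho(w)\le2^m$, then $\pi(w)$ is feasible;
\item[(ii)] if $\pi$ is feasible, then $\inf\{\rho(w)\mid w\text{ legal},\ \pi(w)=\pi\}=0$.
\end{itemize}
\end{proposition}
\begin{proof}
\emph{Boxes.} A \emph{box of depth $0$} is the letter $\bullet$. A \emph{box of depth $j\ge1$} is a word $[_j\,B_1\ldots B_k\,]_j$, where $k\ge1$ and the \emph{children} $B_i$ are boxes of depth $j-1$. Its \emph{width} is $k$ and its \emph{volume} is the number of letters $\bullet$ in it. We count a box among its own sub-boxes. If for each $j\ge1$ all sub-boxes of depth $j$ have width at least $k_j$, then the volume is at least $\prod_jk_j$. The same holds with ``at most''.

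\emph{Filters.} Put $\ell=9m+19$. The first filter accepts the words
\[
w=U\,Z_0\ t_1K_1Z_1\ t_2K_2Z_2\ \ldots\ t_TK_TZ_T
\]
of the following form.
\begin{itemize}
\item $U$ is a non-empty word over new letters $u_1,\ldots,u_\ell$.
\item $t_1\ldots t_T$ is a complete path.
\item $Z_i$ consists of a marker $\$$ followed, for each $r\in R$ in a fixed order, by a non-empty \emph{block} of letters $r$.
\item $K_i$ contains, for each guard \eqref{guard} of $t_i$ in a fixed order, a \emph{left box} of depth $|\mu|+1$ and a \emph{right box} of depth $|\nu|$.
\end{itemize}
The depths are bounded, so this is a regular language. The number of states needed does not depend on $m$.

For each $i\le\ell$, a further filter with four states checks the following condition: when $U$ is cut at all letters $u_j$ with $j>i$, every piece, including the first and the last, contains $u_i$. If $N_i$ counts the letters of $U$ with index at least $i$, this gives $N_i\ge2N_{i+1}+1$, and so $|U|\ge2^\ell-1$. Every length from $2^\ell-1$ upwards is possible: set $U_1=u_1$ and $U_{i+1}=U_iu_{i+1}U_i$, and prefix $U_\ell$ with copies of $u_1$. In particular, every complete path occurs in a legal word.

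\emph{Comparisons.} Fix $i$ and a guard of $t_i$. An unprimed register in the guard stands for its block in $Z_{i-1}$, and a primed register for its block in $Z_i$. We regard $U$ as a block too. In a fixed way, assign the elements of $\mu$ and the block $U$ bijectively to the depths $1,\ldots,|\mu|+1$ of the left box. Likewise assign the elements of $\nu$ to the depths $1,\ldots,|\nu|$ of the right box. The \emph{comparisons} of $w$ are the following pairs $(x,y)$ of positive integers, for all $i$, all guards of $t_i$, and all sub-boxes of positive depth.
\begin{itemize}
\item[(a)] $y$ is the width of a sub-box of the left box, and $x$ is the length of the block assigned to its depth.
\item[(b)] $x$ is the width of a sub-box of the right box, and $y$ is the length of the block assigned to its depth.
\item[(c)] $x$ is the volume of the left box and $y$ is the volume of the right box.
\end{itemize}

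\emph{Tests.} There is one test for each choice of an edge $t$, a guard of $t$, a type (a), (b) or (c), and, for the first two types, a depth $j$. The test selects an index $i$ by a paid transition on the marker of $Z_{i-1}$, and checks that $t_i=t$. For types (a) and (b) it also selects a sub-box of the appropriate box in $K_i$, by a paid transition on its bracket $[_j$. Apart from these selections it is deterministic, and it accepts only if it has made them all.

The test marks one letter for each unit of $x$. At one letter for each unit of $y$, its only transition is a paid one. The letters used are the letters of a block, the first letters of the children of a box, or the letters $\bullet$, according to whether a length, a width or a volume is counted. All other transitions are free. A finite automaton can recognize these letters as it reads them, and its size does not depend on $m$.

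Executions on a legal word thus correspond to its comparisons, with $s=x$ and $e+1\in\{y+2,y+3\}$. Since $y\ge1$,
\begin{equation}\label{ratio}
\frac{x}{4y}\le\frac{s}{e+1}\le\frac xy .
\end{equation}
The protocol has the stated size.

\emph{Proof of (i).} Put $H=2^{m+2}$. By \eqref{ratio}, every comparison satisfies $x\le Hy$. Fix $i$ and a guard of $t_i$. Let $P_\mu$ and $P_\nu$ be the products of the lengths of the blocks in $\mu$ and $\nu$, with multiplicity. Let $V$ and $V'$ be the volumes of the left and right boxes. Comparisons (a), (c) and (b) give, respectively,
\[
|U|\,P_\mu\le H^{|\mu|+1}V,\qquad V\le HV',\qquad V'\le H^{|\nu|}P_\nu .
\]
Hence $|U|\,P_\mu\le H^9P_\nu$. But $|U|\ge2^{9m+19}-1>H^9$, so $P_\mu<P_\nu$. Let $z_i(r)\ge0$ be the logarithm of the length of the block of $r$ in $Z_i$. These values satisfy every guard along $\pi(w)$.

\emph{Proof of (ii).} The guards along $\pi$ form a finite system of strict homogeneous inequalities with a non-negative solution. By perturbing and scaling it we obtain a solution $z_0,\ldots,z_T$ in positive integers for which the two sides of every guard differ by at least $10$.

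Let $v\ge2^\ell$ be an integer. Give $U$ length $v$, and give the block of $r$ in $Z_i$ length $v^{z_i(r)}$. In a left box let every width be $v$ times the length of the assigned block. In a right box let it be that length divided by $v$, which is a positive integer. Comparisons (a) and (b) then have $x/y=1/v$. If the left and right sides of a guard take the values $S_\mu$ and $S_\nu$, then comparison (c) has
\[
\frac xy=\frac{v^{S_\mu+|\mu|+2}}{v^{S_\nu-|\nu|}}\le v^{9-10}=\frac1v .
\]
By \eqref{ratio}, $\rho(w)\le1/v$, and $v$ is arbitrarily large.
\end{proof}

\subsection{Counter machines}

A \emph{counter machine} is a finite directed graph with an initial and a final vertex, each of whose edges increments a counter, decrements a counter, or tests a counter for zero. The counters start at $0$. A path from the initial vertex is \emph{valid} if no counter becomes negative and every zero test succeeds. Counter machines can compute every partial recursive function \cite{Minsky}.

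Strict inequalities cannot copy a value exactly. We compensate by shrinking the tolerance at every step.

\begin{lemma}\label{counter}
Add to a counter machine a new source with one edge to the initial vertex, and take the final vertex as target. One can compute guards on this graph so that a complete path is feasible if and only if the path after its first edge is valid.
\end{lemma}
\begin{proof}
Use a register $r_j$ for each counter, a unit $\theta$ and a tolerance $\eta$. The new edge has the guards $6\eta'<\theta'$ and $r_j'<\eta'$ for all $j$. An edge of the machine that changes counter $j$ by $\sigma_j\in\{-1,0,1\}$ has the guards
\[
2\eta'<\eta,\qquad|\theta'-\theta|<\eta',\qquad|r_j'-r_j-\sigma_j\theta|<\eta'\quad\text{for all }j.
\]
If it tests counter $j$, it also has the guard $r_j'<\eta'$. Each inequality with an absolute value abbreviates two guards of the form \eqref{guard}.

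Index time so that $0$ is the moment after the new edge and $T$ is the end of the path. Let $n_{j,t}\in\mathbb Z$ be the total change of counter $j$ up to time $t$. If the path is valid, the values $\theta_t=1$, $\eta_t=3^{-t}/7$ and $r_{j,t}=n_{j,t}$ satisfy all guards.

Conversely, take any non-negative solution and put $\Theta=\theta_T$. The tolerances at least halve at each step, so $|\theta_t-\Theta|\le\sum_{i>t}\eta_i\le\eta_t$. In particular $\Theta>5\eta_0$. Step $i$ changes $r_j$ by $\sigma_j\Theta$ up to an error of at most $\eta_i+\eta_{i-1}$. Therefore
\[
|r_{j,t}-n_{j,t}\Theta|\le\eta_0+\sum_{i=1}^t(\eta_i+\eta_{i-1})\le4\eta_0 .
\]
Since $r_{j,t}\ge0$, we get $n_{j,t}\Theta\ge-4\eta_0>-\Theta$, and so $n_{j,t}\ge0$. At a zero test of counter $j$ we have $r_{j,t}<\eta_0$. Then $n_{j,t}\Theta<5\eta_0<\Theta$, and so $n_{j,t}=0$.
\end{proof}

\section{Optimal gain}\label{optsec}

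We can now make the optimal gain equal to the infimum of the outputs of any program.

\begin{theorem}\label{main}
There are an absolute constant $c_1$ and a computable function $f_1$ with the following property. Given a program $\Pi$ enumerating a set $E$ of non-negative rationals, and an integer $m\ge1$, one can construct a simple plant $A$ with at most $c_1m+f_1(\Pi)$ states such that $\kappa^*(A)<\infty$ and
\[
\min\{\kappa^*(A),2^m\}=\min\{\inf E,2^m\}.
\]
\end{theorem}
\begin{proof}
Construct a counter machine with two distinguished edges $t_+$ and $t_-$ that behaves as follows. It guesses a number $k$ and simulates $\Pi$ until its $k$th output $p/q$, where $q\ge1$. It then traverses $t_+$ exactly $p$ times and $t_-$ exactly $q-1$ times, and moves to its final vertex. We may assume that the graph has some path, valid or not, from the initial to the final vertex. Indeed, we can take the initial vertex to have no incoming edges and join it to the final vertex by a decrement.

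Apply Lemma~\ref{counter} and then Proposition~\ref{key}, and write $\rho_0$ for the ratio function of the resulting protocol. Add a test with a single accepting state, which marks $t_+$, pays for $t_-$, and reads all letters other than $t_-$ freely. If a legal word $w$ contains $t_+$ exactly $p$ times and $t_-$ exactly $q-1$ times, the enlarged protocol has
\[
\rho(w)=\max\{\rho_0(w),\,p/q\}.
\]

Every element of $E$ comes from a valid path. Proposition~\ref{key}(ii) therefore gives $\rho^*\le\inf E$. If $w$ is legal and $\rho(w)\le2^m$, then its path is valid by Proposition~\ref{key}(i), so $p/q\in E$ and $\rho(w)\ge\inf E$. Thus $\rho^*\ge\min\{\inf E,2^m\}$. Finally, $\rho^*<\infty$ because a legal word exists. Lemmas~\ref{rounds} and~\ref{plant} give the plant.
\end{proof}

\begin{theorem}\label{reals}
For a real number $\alpha\ge0$ the following are equivalent:
\begin{itemize}
\item[(i)] $\alpha$ is the optimal gain of a plant;
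\item[(ii)] $\alpha$ is the optimal gain of a simple plant;
\item[(iii)] $\alpha$ is upper semicomputable.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Proposition~\ref{fixed}. Given (iii), apply Theorem~\ref{main} to the set of rationals above $\alpha$, with $2^m>\alpha$.
\end{proof}

\begin{theorem}\label{gap}
There is an absolute constant $c>0$ such that no algorithm distinguishes simple plants with $\kappa^*=0$ from simple plants with $2^{cn}\le\kappa^*<\infty$, where $n$ is the number of states.
\end{theorem}
\begin{proof}
Given a Turing machine, let $\Pi$ output $0$ if the machine halts, and nothing otherwise. Apply Theorem~\ref{main} with $m=\max\{1,f_1(\Pi)\}$, so that $n\le(c_1+1)m$. If the machine halts, $\kappa^*=0$. Otherwise $\kappa^*\ge2^m\ge2^{cn}$, with $c=1/(c_1+1)$.
\end{proof}

By Proposition~\ref{finite}, a simple plant of finite optimal gain has $\kappa^*\le8\cdot4^n$. So only the value of $c$ can be improved.

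\begin{corollary}
\leavevmode
\begin{itemize}
\item[(i)] Deciding whether $\kappa^*=0$ is $\Pi^0_2$-complete.
\item[(ii)] Among plants with $\kappa^*=0$, no computable function of the plant bounds the least $\beta$ for which a $(1,\beta)$-robust strategy exists. The same holds for the least number of states of a strategy of gain at most $1$.
\item[(iii)] For every sound proof system with a recursively enumerable set of theorems, there is a simple plant with $2^{cn}\le\kappa^*<\infty$ for which the system does not prove $\kappa^*>0$.
\end{itemize}
\end{corollary}
\begin{proof}
(i) We have $\kappa^*=0$ if and only if for every $k$ there is an integer $\beta$ admitting a $(1/k,\beta)$-robust strategy. This is a $\Pi^0_2$ condition by Proposition~\ref{fixed}. For hardness, let $\Pi$ output $1/k$ once a given machine has halted on its first $k$ inputs, and take $m=1$. Then $\kappa^*=0$ if and only if the machine halts on all inputs.

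(ii) A computable bound on $\beta$, together with Proposition~\ref{fixed}, would contradict Theorem~\ref{gap}. So would a computable bound on the number of states. Indeed, a finite state strategy has gain at most $1$ exactly when no reachable cycle of the closed loop has $s>e$, and this is decidable.

(iii) Otherwise the reduction in Theorem~\ref{gap} would enumerate the non-halting machines.
\end{proof}

\smallskip
\noindent\textbf{Comparison with existing work.}
For fixed $\kappa$, give the transitions of a blind plant the weights $s-\kappa e$. The inputs then act as max-plus matrices. The least achievable growth rate of their products per unit of \emph{time} can be approximated to any precision \cite{CD,DGM}. This does not help to approximate $\kappa^*$, because the gain normalizes each hidden trace by its own disturbance. In Proposition~\ref{key}, a test comparing a block with a width may pay for a vanishing fraction of the round, and yet its ratio counts in full. A gain bound thus constrains the input at all scales at once. In the terms of \cite{DDG}, Theorem~\ref{gap} says that the unknown initial credit problem for the weights $\kappa e-s$ stays undecidable under the promise that the answer is the same for all $0<\kappa<2^{cn}$.

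\section{Zero bias and omega-regular objectives}\label{zerosec}

The tests of Section~\ref{mainsec} may collect marks long before they pay, so they rely on a large bias. We now require $\beta=0$, which makes each rational gain decidable by Proposition~\ref{fixed}. This calls for a second construction, in which payments always come first.

A \emph{reset machine} is a counter machine whose edges increment, decrement or reset a counter to $0$; it has no zero tests. Whether a reset machine has an infinite valid path cannot be decided in primitive recursive time \cite{Schnoebelen}.

Call a reset machine \emph{unimodal} if every path begins by resetting all counters, and no path increments a counter after decrementing it without resetting it in between. To make a machine unimodal, add a counter $0$, add the initial resets, and replace each decrement $\mathrm{dec}_j$ by
\[
\mathrm{dec}_j;\ (\mathrm{dec}_j;\mathrm{inc}_0)^*;\ \mathrm{reset}_j;\ (\mathrm{dec}_0;\mathrm{inc}_j)^*;\ \mathrm{reset}_0 .
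\]
A valid path cannot stay in this fragment forever. The fragment lowers counter $j$ by at least $1$, and it can lower it by exactly $1$. Larger counter values never invalidate an edge of a reset machine. Hence the infinite valid paths of the new machine project exactly onto those of the old one.

\begin{lemma}\label{reset}
Fix an integer $C\ge1$. From a unimodal reset machine one can construct in polynomial time a monitor, whose alphabet includes the edges of the machine, such that:
\begin{itemize}
\item[(i)] the edges in any $(C,0)$-robust word form an infinite valid path;
\item[(ii)] every infinite valid path is the edge sequence of a $(1,0)$-robust word.
\end{itemize}
On such words, the run that uses only free transitions records the current vertex of the machine.
\end{lemma}
\begin{proof}
Put $H=3C$ and $b=H^4$. The \emph{sides} of a box of depth $2$ are its width and the widths of its children. The intended words are $t_1K_1t_2K_2\ldots$, where $t_1t_2\ldots$ is a path from the initial vertex and each $K_i$ is a box of depth $2$. All sides of $K_i$ must be at least $b$, and exactly $b$ if $t_i$ is a reset. The monitor starts in a deterministic automaton with free transitions that checks this format and enters a trap at the first violation.

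If $t_i$ is not a reset, the \emph{predecessor} $K$ of $K_i$ is the box following the previous edge that acts on the same counter. The comparisons $(x,y)$ are as follows.
\begin{itemize}
\item If $t_i$ is an increment, $x$ is any side of $K_i$ and $y$ is the volume of $K$.
\item If $t_i$ is a decrement, $x$ is the volume of $K_i$ and $y$ is any side of $K$.
\end{itemize}
A run starts a comparison by leaving the format automaton through a paid transition at an opening bracket in $K$. It pays once for each unit of $y$. It then waits for the next edge acting on the same counter, and continues only if that edge is of the right kind. For an increment, it selects a side by one more paid transition. It then marks one letter for each unit of $x$, and stops. Such a run makes at most $y+2\le3y$ payments, and at least $y$ of them precede its first mark.

For (ii), if $t_i$ leaves its counter with value $k$, let all sides of $K_i$ equal $b^{2^k}$. Every comparison then has $x=y$, so the word is $(1,0)$-robust.

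For (i), consider a $(C,0)$-robust word. It never violates the format, because of the trap. All its boxes are finite: an unending box could not follow a reset, and comparing it with its predecessor would give unboundedly many marks for a fixed payment. The word therefore contains an infinite path, and all comparisons satisfy $x\le Hy$.

Suppose that the consecutive operations on some counter are a reset, $k$ increments and $k'$ decrements. By unimodality it suffices to show $k'\le k$. Let $L_i$ be the largest side of the box after the $i$th increment, with $L_0=b$. Then $L_{i+1}\le HL_i^2$, that is, $HL_{i+1}\le(HL_i)^2$. So
\[
HL_k\le(Hb)^{2^k}=H^{5\cdot2^k}.
\]
Let $l_0\le L_k$ be the least side of the last of these boxes, and let $l_j$ be the least side of the box after the $j$th decrement. Then $l_{j+1}^2\le Hl_j$, that is, $(l_{j+1}/H)^2\le l_j/H$. Since $l_{k'}\ge b$,
\[
l_0/H\ge(b/H)^{2^{k'}}=H^{3\cdot2^{k'}} .
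\]
Together these give $3\cdot2^{k'}\le5\cdot2^k$, and so $k'\le k$.
\end{proof}

Given a set $W$ of states, a strategy is \emph{nominally winning} for the reachability condition $W$ if its nominal outcome visits $W$. It is nominally winning for the B\"uchi condition $W$ if that outcome visits $W$ infinitely often.

\begin{theorem}\label{zerobias}
Fix an integer $C\ge1$.
\begin{itemize}
\item[(i)] No algorithm with primitive recursive running time distinguishes simple plants that have a $(1,0)$-robust strategy from simple plants that have no $(C,0)$-robust strategy.
\item[(ii)] If a reachability condition is also given, and only nominally winning strategies are admitted, then no algorithm distinguishes the two cases. The same holds for B\"uchi conditions.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from the lower bound of \cite{Schnoebelen} and Lemmas~\ref{reset} and~\ref{plant}.

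For (ii) we use the budget construction familiar from lossy counter machines \cite{Mayr}. Given a deterministic counter machine $D$, build a reset machine with two extra counters, a budget and a clock. In its first phase it increments the budget any number of times. In its second phase it simulates $D$, with three changes:
\begin{itemize}
\item each step first moves one unit from the budget to the clock;
\item increments take their unit from the budget, and decrements return it;
\item zero tests are replaced by resets.
\end{itemize}
On reaching the final vertex of $D$, the machine moves any number of units from the other counters to the budget, resets those counters, and restarts the second phase.

If $D$ halts, a large enough budget gives an infinite valid path that enters the second phase. Conversely, consider such a path. In the second phase the sum of all counters, measured between transfers, never increases, so it is eventually constant. The clock is bounded by this sum, so the simulation restarts infinitely often. A simulation that begins after the sum has stabilized resets only counters that are already zero. It is therefore a faithful halting computation of $D$.

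Make this machine unimodal and apply Lemmas~\ref{reset} and~\ref{plant}. Let $W$ consist of the plant states in which the format automaton records a vertex of the second phase. For a $(C,0)$-robust strategy, the nominal outcome visits $W$ if and only if the encoded path enters the second phase, and it then stays in $W$. So if $D$ halts there is a nominally winning $(1,0)$-robust strategy, and otherwise there is no nominally winning $(C,0)$-robust strategy.
\end{proof}

\section{Application: Transient faults}

Under the discrete metric, $s$ counts errors and $e$ counts faults, so the gain is the amortized number of errors per fault. In \cite{MRT}, transient faults are modelled by \emph{$N$-bounded} disturbances, whose non-trivial occurrences are at least $N$ steps apart. Neither this restriction nor the use of binary alphabets removes the difficulty.

\begin{proposition}
Given a monitor $M$ and $N\ge1$, one can construct a blind plant with $\Sigma=\{0,1\}$, $X=\{\epsilon,1\}$ and the discrete metric, all of whose outcomes arise from $N$-bounded disturbances. For all $\kappa,\beta\ge0$, it has a $(\kappa,\beta)$-robust strategy if and only if $M$ has a $(\kappa,\beta)$-robust word.
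\end{proposition}
\begin{proof}
Fix a map from $\{0,1\}^l$ onto the alphabet of $M$, and let $k=\max_pk_p$. The plant simulates one transition in $l+k+N$ steps. In the first $l$ steps it reads a letter. A disturbance in the $j$th of the next $k$ steps records the number $j$, provided that no number has yet been recorded for this transition. All other disturbances have no effect.

In the last step the plant executes the $j$th paid transition if $j$ was recorded, and the free transition otherwise. If the transition is marked, the plant leaves $F$ for exactly one step. If it does not exist, the plant enters an absorbing state in $F$.

Runs and outcomes correspond as in Lemma~\ref{plant}. Faults are more than $N$ steps apart, and disturbances without effect may be replaced by $\epsilon$.
\end{proof}

The plants of Section~\ref{optsec} all come from monitors. So for every fixed $N$, each non-negative upper semicomputable real is the optimal number of errors per $N$-bounded fault in a blind plant with one input bit and one fault bit. For every constant $C>0$, no algorithm distinguishes the value $0$ from finite values of at least $C$ in this class.

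In contrast, the least recovery cost can be computed exactly for every plant. Proposition~\ref{finite} decides whether it is finite. For each $r$, recovery cost at most $r$ is a safety condition on the plant extended by a counter bounded by $r+1$, and the subset construction decides whether it can be enforced \cite{Reif}. The obstacle therefore lies in amortization, which lets many faults jointly pay for errors made at another time.

\section{Discussion}

Under output feedback, the existence of a controller of finite gain for a finite metric automaton is decidable, but the optimal gain is an arbitrary non-negative upper semicomputable number and cannot be approximated. A general synthesis theory must therefore use a different measure, such as the recovery cost, or restrict the plant.

Two questions remain. The first is which observability assumptions restore approximability. Our plants allow distinct fault-free traces to remain indistinguishable for arbitrarily long, and it is natural to ask what happens if any two such traces must merge or be distinguished within a bounded time. The second concerns plants that are not blind. With distances in $\{0,1,2\}$, Proposition~\ref{finite} bounds their finite optimal gains by $2^{O(n\log n)}$, while our gap is $2^{\Omega(n)}$. We do not know which exponent is correct.

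\end{document}
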